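# On the sparsest functions of polynomial kernels for rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial kernels on rankings of $d$ objects range from the Kendall kernel, at degree one, to a universal kernel, at degree $d-1$. A universal kernel can represent the indicator of a single ranking. We ask how small the support of a function can be at a lower degree $p$, and answer the question exactly. Every nonzero function in the reproducing kernel Hilbert space is nonzero on at least a fraction $2/(p+2)!$ of all rankings. The bound is attained for every $d\ge p+2$, and we find all the functions that attain it. As consequences, we determine the rarest events whose probabilities are fixed by the mean embedding, and we show that the largest number of objects on which a binary function of degree $p$ can depend is $(p+1)!$, up to a factor $O(p^2)$. We also prove a fourth-moment inequality with the optimal factorial growth in $p$, and a stability theorem for binary functions. None of the constants depends on $d$.

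## 1 Introduction

Suppose that survey respondents each rank six sources of news, and that a response is regressed on these rankings using a kernel. It is natural to ask how local an effect the model can express. Can it raise the prediction for a few rankings and leave all the others unchanged? On how many rankings can two different fitted functions agree? If a kernel two-sample test cannot distinguish two populations, how rare an event must still have the same probability in both?

We study these questions for the polynomial kernels of Mania, Ramdas, Wainwright, Jordan and Recht (2018), which are built from the Kendall kernel of Jiao and Vert (2015). Mania et al. prove that degree $d-1$ is universal, using the fact that $d-1$ pairwise comparisons isolate one ranking. In the same way, $p$ comparisons fix the order of $p+1$ objects, and so isolate a fraction $1/(p+1)!$ of the rankings. Cancellation between monomials does better than this, and we determine exactly how much better. Table 1 gives the answers for six objects.

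| Degree $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Smallest support of a nonzero function | 240 | 60 | 12 | 2 | 1 |
| Smallest nonempty event determined by the kernel | 360 | 60 | 30 | 2 | 1 |

*Table 1: Numbers of rankings, out of 720, when $d=6$.*

### 1.1 Low-degree functions on the symmetric group

On the Boolean cube, the Schwartz–Zippel lemma says that a nonzero function of degree $p$ is nonzero on at least a fraction $2^{-p}$ of the points. Nisan and Szegedy (1994) deduced that a binary function of degree $p$ depends on at most $p2^{p-1}$ variables, and Chiarelli, Hatami and Saks (2020) improved this to $O(2^p)$. Such results do not pass automatically to subsets of the cube; see Amireddy et al. (2025) for slices. Rankings form the subset cut out by transitivity.

The usual notion of degree on the symmetric group is based on the indicators $\mathbf 1\{\sigma(a)=i\}$ (Filmus et al., 2020; Dafni et al., 2021). These indicators already have density $1/d$, so that notion admits no bound independent of $d$. The Coxeter codes of Coble and Barg (2025), spanned by cosets of parabolic subgroups, are another analogue of low-degree polynomials, and also differ from the spaces studied here.

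Degree in pairwise comparisons is the filtration of Varchenko and Gelfand (1987) for the braid arrangement. Their work gives the dimensions of the spaces, and from it we take the idea that the jump of a function across a wall has lower degree. We also use the description of this filtration by cyclic orders, which appears in Moseley, Proudfoot and Young (2017).

The closest earlier result that we know is due to Makarychev, Makarychev and Zhou (2015). They prove a fourth-moment inequality for sums of ordering constraints on $k$ objects each. Applied with $k=2p$, their arguments give a positive lower bound on the density of a support, and a finite bound on the number of objects in a binary function. Their constants come from compactness. Moreover, no support bound that uses only the arity $2p$ can exceed $1/(2p)!$, which is the density of one ordering of $2p$ objects.

### 1.2 Contributions

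Section 2 fixes notation. Section 3 contains our main result, Theorem 1, which gives the exact minimum support for all $d$ and $p$ together with all cases of equality. Corollary 2 gives the corresponding answer for events. In Section 4, Theorem 3 bounds the number of objects on which a binary function can depend. Section 5 gives robust versions of these statements: a fourth-moment inequality (Theorem 4) and a stability theorem (Theorem 5). The proofs are in the appendix.

## 2 An overview of polynomial kernels for rankings

**Comparisons.** A ranking is a permutation $\sigma\in\mathbb S_d$, where $\sigma(a)$ is the rank of object $a$. Put
$$y_{ab}(\sigma)=\mathbf 1\{\sigma(a)<\sigma(b)\},\qquad x_{ab}=2y_{ab}-1 .$$
Expectations and norms refer to the uniform distribution. We write $\mu(f)=\mathbb P(f\ne0)$.

**The RKHS.** The Kendall kernel is $k_\tau(\sigma,\sigma')=\binom d2^{-1}\sum_{a<b}x_{ab}(\sigma)x_{ab}(\sigma')$, and the polynomial kernel of degree $p$ is $(1+k_\tau)^p$. Expanding the power shows that its reproducing kernel Hilbert space (RKHS) is
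$$\mathcal F_p=\{\text{polynomials of degree at most } p \text{ in the } y_{ab}\},$$
viewed as functions on $\mathbb S_d$. The two normalized polynomial kernels of Mania et al. have the same space of functions.

**Determined events.** An event $A\subseteq\mathbb S_d$ is *determined* by the kernel if $P(A)=Q(A)$ whenever the distributions $P$ and $Q$ have the same mean embedding. The embeddings agree exactly when $P-Q\perp\mathcal F_p$. Since $\mathcal F_p$ contains the constants, every vector orthogonal to it is a multiple of such a difference. Hence $A$ is determined if and only if $\mathbf 1_A\in\mathcal F_p$.

**Cyclic orders.** A set $W$ of $n$ elements has $(n-1)!$ cyclic orders. Let $[a,b,c]$ be the indicator that the distinct elements $a,b,c$ occur clockwise in this order. *Cutting* the circle at $o\in W$ and reading clockwise identifies cyclic orders of $W$ with rankings of $W\setminus\{o\}$. Under this identification,
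$$y_{ab}=[o,a,b],\qquad [a,b,c]=y_{ab}+y_{bc}+y_{ca}-1\qquad(a,b,c\neq o). \tag{1}$$
Thus a function has degree at most $p$ in the comparisons if and only if it has degree at most $p$ in the triples $[a,b,c]$. In particular, *the degree does not depend on where the circle is cut*. We identify $\mathbb S_d$ with the cyclic orders of $\{0,1,\dots,d\}$ by cutting at $0$.

**Dihedral functions.** Let $\omega$ be a cyclic order of a subset $X\subseteq W$ with $|X|\ge3$, and let $\bar\omega$ be its reverse. Write $\mathbf 1_\omega$ for the indicator that the order induced on $X$ is $\omega$, and define
$$D_\omega=\mathbf 1_\omega+(-1)^{|X|-3}\,\mathbf 1_{\bar\omega}.$$
Then $\mu(D_\omega)=2/(|X|-1)!$, and $D_\omega=1$ when $|X|=3$.

## 3 Sparse functions of the polynomial kernels

When $d\le p+1$, the space $\mathcal F_p$ contains every function, and the smallest support is a single ranking. The following theorem settles all other cases.

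**Theorem 1.** *Let $p\ge1$, and let $f\in\mathcal F_p$ be nonzero.*

*(a) For every $d$,*
$$\mu(f)\ \ge\ \frac{2}{(p+2)!}.$$

*(b) For every cyclic order $\omega$ of $p+3$ elements of $\{0,\dots,d\}$, the function $D_\omega$ belongs to $\mathcal F_p$. Equality holds in (a) if and only if $f$ is a multiple of one of these functions. In particular, the bound is attained whenever $d\ge p+2$.*

In terms of rankings there are two kinds of extremal function, according to whether $\omega$ involves the symbol $0$. The first is, up to relabeling,
$$\mathbf 1\{\sigma(1)<\dots<\sigma(p+2)\}+(-1)^p\,\mathbf 1\{\sigma(1)>\dots>\sigma(p+2)\}.$$
The second prescribes the order of $p+3$ objects up to rotation and reversal. For $p=1$ the two kinds are the multiples of $x_{12}+x_{23}$ and of $x_{12}+x_{23}+x_{34}+x_{41}$.

Two distinct regression functions of degree $p$ therefore disagree on at least a fraction $2/(p+2)!$ of the rankings, however many objects there are. The proof works over any field. Over $\mathbb F_2$ it gives the minimum distance, and all minimum-weight words, of the Reed–Muller code of order $p$ restricted to transitive tournaments.

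The function $D_\omega$ is an indicator only when $p$ is even, and the answer for events depends on this parity.

**Corollary 2.** *Let $p\geq 1$ and $d\ge p+2$. The smallest uniform probability of a nonempty event determined by the polynomial kernel of degree $p$ is*
$$\frac{2}{(p+2)!}\quad\text{if $p$ is even},\qquad\qquad \frac1{(p+1)!}\quad\text{if $p$ is odd}.$$

The proof of Theorem 1 moves one object around the circle and records the jump of $f$ as it passes each other object. A nonzero jump has degree at most $p-1$, and so has a larger support than we need. The loss comes from objects next to which $f$ vanishes identically, and we show that there are at most $p$ of these. Since the jumps around a circle sum to zero, there cannot be exactly one nonzero jump. The gain from two jumps equals the loss from $p$ objects.

## 4 Binary functions of the polynomial kernels

We next consider which classification rules the kernels represent exactly. Call an object $a$ *relevant* to $f$ if $f$ differs on two rankings that order the remaining objects in the same way. Let $N(p)$ be the supremum, over all $d$, of the number of objects relevant to a function $f\in\mathcal F_p$ with values in $\{-1,1\}$.

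**Theorem 3.** *For every $p\ge1$,*
$$\tfrac32\,(p+1)!\ \le\ N(p)\ \le\ \tfrac p2\,(p+2)! .$$

So every event determined by the kernel concerns a bounded number of objects. The bound grows factorially, whereas on the cube it grows exponentially. The two sides have ratio $p(p+2)/3$. They agree for the Kendall kernel, where $N(1)=3$ is attained by $x_{12}+x_{23}+x_{31}$.

## 5 Fourth moments and stability

Theorem 1 does not prevent a function from being very small on most of its support. The next result does, at the price of an exponential factor. Let
$$K_p=\sup_{d}\ \sup_{0\ne f\in\mathcal F_p}\frac{\mathbb E f^4}{(\mathbb E f^2)^2}.$$

**Theorem 4.** *There is an absolute constant $C$ such that, for every $p\ge1$,*
$$\tfrac12(p+2)!\ \le\ K_p\ \le\ C^p\,p! .$$

By the Paley–Zygmund inequality, every $f\in\mathcal F_p$ satisfies $f^2\ge\frac12\mathbb Ef^2$ on at least a fraction $1/(4C^pp!)$ of the rankings. A sum of functions, each depending on the relative order of $k$ objects, lies in $\mathcal F_{k-1}$. The best fourth-moment constant for such sums, which is the setting of Makarychev et al., therefore lies between $k!$ and $C^kk!$.

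Finally, Theorem 3 extends to rules that the kernel only approximates. This is an analogue of the theorem of Kindler and Safra (2002), and the first half of our proof follows their method.

**Theorem 5.** *For every $p\ge1$ there is a constant $C_p$ with the following property. For all $d$, all $g:\mathbb S_d\to\{-1,1\}$ and all $f\in\mathcal F_p$, there is a function $g^*\in\mathcal F_p$ with values in $\{-1,1\}$ such that*
$$\mathbb P(g\ne g^*)\le C_p\,\mathbb E(g-f)^2 .$$
*In particular, $g^*$ depends on at most $\frac p2(p+2)!$ objects.*

## 6 Conclusions

We have determined the sparsest functions of the polynomial kernels and the smallest probability of an event that they determine. The same factorial scale governs supports, binary functions and fourth moments, independently of the number of objects.

Three questions remain. We do not know whether $N(p)=O((p+1)!)$. The constant in Theorem 5 comes partly from compactness, and we have not estimated it. Our results also concern the uniform distribution, and it would be useful to know the exact analogue of Theorem 1 for Mallows or Plackett–Luce distributions.

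## Appendix A. Proofs of main results

### A.1 Proof of Theorem 1

We begin with an analogue of the fact that a polynomial of degree $p$ in one variable has at most $p$ roots.

**Lemma 6.** *Let $f$ be a nonzero function of degree at most $p$ on the rankings of a set $V$, and let $U\subseteq V$. If $f$ vanishes on every ranking whose last object lies in $U$, then $|U|\le p$.*

*Proof.* Suppose that $|U|>p$. Fix $t\in(0,1)^V$ with distinct coordinates. Every point of $t+\mathbb Z^V$ has distinct coordinates and so defines a ranking, with the largest coordinate last. We regard $f$ as a function on this set. For nonempty $S\subseteq U$, let $T_S$ be the operator of translation by the indicator vector of $S$. These operators commute.

A monomial of degree at most $p$ defines a graph on $V$ with at most $p$ edges. A component that is not contained in $U$ has at least as many edges as it has vertices in $U$. Since $|U|>p$, some component $S$, possibly a single vertex, is contained in $U$. The monomial is invariant under $T_S$. It follows that
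$$\prod_{\emptyset\ne S\subseteq U}(I-T_S)\,f=0 .$$

Expand the product and evaluate at $t$. One term is $f(t)$. Every other term is $\pm f(t+v)$, where $v$ is a nonzero vector of nonnegative integers supported on $U$. The largest coordinate of $t+v$ exceeds $1$, so it belongs to an object of $U$, and $f(t+v)=0$. Hence $f(t)=0$. As $t$ was arbitrary, $f=0$, a contradiction. ∎

Now let $f$ be a function on the cyclic orders of $W$, where $|W|=n\ge3$, and fix $a\in W$. For $b\ne a$, define two functions on the cyclic orders of $W\setminus\{a\}$. Let $f_b^-$ be the value of $f$ when $a$ is inserted immediately before $b$, and let $f_b^+$ be its value when $a$ is inserted immediately after $b$. The *jump* at $b$ is $J_b=f_b^+-f_b^-$.

**Lemma 7.** *If $f$ has degree at most $p$, with $p\ge1$, then $f_b^\pm$ have degree at most $p$ and $J_b$ has degree at most $p-1$. Moreover,*
$$\sum_{b\ne a}J_b=0,\qquad\qquad 2(n-1)\,\mu(f)=\sum_{b\ne a}\bigl(\mu(f_b^-)+\mu(f_b^+)\bigr). \tag{2}$$

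*Proof.* Cut at an element other than $a$ and $b$. Using $y_{ba}=1-y_{ab}$ and $y_{ab}^2=y_{ab}$, write $f=g+y_{ab}h$. Here $g$ and $h$ involve neither $y_{ab}$ nor $y_{ba}$, and have degrees at most $p$ and $p-1$. When $a$ is adjacent to $b$, we have $y_{av}=y_{bv}$ for every other $v$. Let $g'$ and $h'$ be the results of this substitution. Then $f_b^-=g'+h'$ and $f_b^+=g'$, which proves the degree bounds.

If $c$ immediately follows $b$ in a cyclic order of $W\setminus\{a\}$, then $f_b^+=f_c^-$ at that order. The sum of the jumps therefore telescopes to zero.

Each cyclic order of $W$ arises exactly once by inserting $a$ immediately before some $b$, and exactly once by inserting it immediately after some $b$. This gives the second identity. ∎

**The lower bound.** Put $m_p=2/(p+2)!$, so that $m_{p-1}=(p+2)m_p$. We prove that $\mu(f)\ge m_p$ by induction on $n$, for all $p\ge0$ at once. If $n=2$ or $p=0$, then $f$ is constant and $\mu(f)=1$. Otherwise fix $a\in W$, and set
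$$B=\{b: J_b\ne0\},\qquad U=\{b: f_b^-=f_b^+=0\}.$$
These sets are disjoint. The induction hypothesis gives the following bounds.

- If $b\in B$, then $\mu(f_b^-)+\mu(f_b^+)\ge\mu(J_b)\ge(p+2)m_p$.
- If $b\notin B\cup U$, then $f_b^-=f_b^+\ne0$, so $\mu(f_b^-)+\mu(f_b^+)\ge2m_p$.

Substituting in (2), we obtain
$$2(n-1)\,\mu(f)\ \ge\ m_p\bigl(2(n-1)+p|B|-2|U|\bigr). \tag{3}$$

If $B$ is empty, then $f$ does not depend on the position of $a$. All the $f_b^\pm$ then equal one nonzero function, and $U$ is empty too.

If $B$ is nonempty, then $|B|\ge2$ because the jumps sum to zero. Cut the circle at $a$. An object $b$ is last in the resulting ranking exactly when $a$ immediately follows it. Thus $f$ vanishes whenever the last object lies in $U$, and Lemma 6 gives $|U|\le p$.

In both cases $p|B|\ge2|U|$, and (3) proves part (a).

**The dihedral functions.** Let $\omega$ be a cyclic order of at least three elements in which $c$ immediately follows $b$, and let $u$ be any third element. Let $\omega'$ be obtained by inserting a new element $a$ between $b$ and $c$. Then
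$$D_{\omega'}=D_\omega\cdot\bigl([b,a,c]-[b,u,c]\bigr). \tag{4}$$
Indeed, where $\mathbf 1_\omega=1$ we have $[b,u,c]=0$, and the second factor is $\mathbf 1_{\omega'}$. Where $\mathbf 1_{\bar\omega}=1$ we have $[b,u,c]=1$, and the second factor is $-[c,a,b]=-\mathbf 1_{\overline{\omega'}}$. Elsewhere both sides vanish.

Starting from $D_\omega=1$ on three elements, (4) shows that a dihedral function on $p+3$ elements has degree at most $p$. Its support has density $m_p$.

**The case of equality.** We use induction on $p\ge1$. Suppose that $\mu(f)=m_p$. Since $m_p<1$, the function $f$ is not constant, and we can choose $a$ for which $B$ is nonempty. All the inequalities leading to (3) must be equalities, and $p|B|=2|U|$. Hence
$$B=\{b,c\},\qquad |U|=p,\qquad \mu(J)=m_{p-1},\quad\text{where } J=J_b=-J_c .$$

As $a$ moves clockwise, $f$ changes by $J$ at $b$, by $-J$ at $c$, and nowhere else. So $f=\alpha+J\cdot[b,a,c]$, where $\alpha$ does not depend on the position of $a$. Placing $a$ next to $u\in U$ gives $0=\alpha+J\cdot[b,u,c]$. Therefore
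$$f=J\cdot\bigl([b,a,c]-[b,u,c]\bigr)\qquad\text{for every }u\in U. \tag{5}$$

We claim that $J$ is a multiple of $D_\omega$ for a cyclic order $\omega$ of $\{b,c\}\cup U$ in which $b$ and $c$ are adjacent. For $p=1$ this holds because $J$ is constant.

For $p\ge2$, the induction hypothesis says that $J$ is a multiple of $D_\omega$ for a cyclic order $\omega$ of some set $X$ of $p+2$ elements. By (5),
$$[b,u,c]=[b,u',c]\quad\text{on the support of }J,\qquad\text{for all }u,u'\in U. \tag{6}$$
Suppose that some $v\in\{b,c\}\cup U$ lies outside $X$. Choose distinct $u,u'\in U$ with $v\in\{b,c,u,u'\}$. Starting from any order in the support of $J$, we can move $v$ so that $b$ and $c$ separate $u$ from $u'$. This does not change $J$, and so contradicts (6). Comparing cardinalities gives $X=\{b,c\}\cup U$. By (6), all of $U$ lies on one of the two arcs between $b$ and $c$, which proves the claim.

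Reversing $\omega$ changes $D_\omega$ by at most a sign, so we may assume that $c$ immediately follows $b$. Then (4) and (5) show that $f$ is a multiple of $D_{\omega'}$. ∎

### A.2 Proof of Corollary 2

For even $p$, the extremal functions $D_\omega$ are indicators, and the result is part of Theorem 1.

Let $p$ be odd, let $\mathbf 1_A\in\mathcal F_p$ be nonzero, and let $\bar A$ consist of the reversals of the rankings in $A$. Reversal changes the sign of every $x_{ab}$. The monomials of odd degree in the $x_{ab}$ therefore cancel in $\mathbf 1_A+\mathbf 1_{\bar A}$, which is a nonzero element of $\mathcal F_{p-1}$. Theorem 1(a), which is trivial in degree zero, gives $2\,\mathbb P(A)\ge2/(p+1)!$. The product $y_{12}y_{23}\cdots y_{p,p+1}$ attains this bound. ∎

### A.3 Proof of Theorem 3

From now on we generate the ranking from independent uniform scores $t_1,\dots,t_d\in[0,1]$, so that $y_{ab}=\mathbf 1\{t_a<t_b\}$. Every square-integrable function has an orthogonal Hoeffding decomposition
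$$f=\sum_{S\subseteq[d]}f_S,\qquad f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[f\mid t_T].$$
If $f\in\mathcal F_p$, each monomial involves at most $2p$ scores, so $f_S=0$ for $|S|>2p$.

Let $t^T$ be obtained from $t$ by independently resampling the scores in $T$, and put $\Delta_Tf=f(t)-f(t^T)$. We write $\Delta_a$ for $\Delta_{\{a\}}$. Orthogonality gives $\|\Delta_Tf\|_2^2=2\sum_{S\cap T\ne\emptyset}\|f_S\|_2^2$. Hence, for $f\in\mathcal F_p$,
$$\sum_{a=1}^d\|\Delta_af\|_2^2\le4p\,\|f\|_2^2. \tag{7}$$
For such $f$, the function $\Delta_Tf$ has degree at most $p$ in the comparisons of a uniform ranking of $d+|T|$ objects.

**The upper bound.** We follow the argument of Nisan and Szegedy. Let $f\in\mathcal F_p$ take values in $\{-1,1\}$. If $a$ is relevant, then $\Delta_af$ is nonzero and takes values in $\{0,\pm2\}$. Theorem 1 gives $\|\Delta_af\|_2^2\ge8/(p+2)!$. By (7), at most $\frac p2(p+2)!$ objects are relevant.

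**The lower bound.** The cyclic orders of $\{0,1,\dots,p+1\}$ form $(p+1)!/2$ pairs under reversal. Choose one order $\omega$ from each pair. The functions $D_\omega$ have degree at most $p-1$, their supports partition $\mathbb S_d$, and each takes the values $\pm1$ on its support. Assign three new objects $a_\omega,b_\omega,c_\omega$ to each chosen $\omega$, and set
$$f=\sum_\omega D_\omega\cdot\bigl(2[a_\omega,b_\omega,c_\omega]-1\bigr).$$
This function has degree at most $p$ and takes values in $\{-1,1\}$. All $\frac32(p+1)!$ new objects are relevant. ∎

### A.4 Proof of Theorem 4

The lower bound is given by $D_\omega$. For the upper bound we use the following result.

**Theorem** (Makarychev, Makarychev and Zhou, 2015, Theorem 4 of the arXiv version). *Let $f$ be a square-integrable function on a product probability space. Suppose that its Hoeffding components satisfy $f_S=0$ for $|S|>k$, and $\mathbb Ef_S^4\le L(\mathbb Ef_S^2)^2$ for all $S$. Then $\mathbb Ef^4\le81^kL\,(\mathbb Ef^2)^2$.*

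Those authors also observe that the components of a function of a ranking are piecewise polynomial. To obtain $p!$ in place of $(2p)!$, we count scores and comparisons together. Let $\mathcal P_p(S)$ be the space of functions given by polynomials of *total* degree at most $p$ in the variables $t_a$ and $y_{ab}$, with $a,b\in S$. We consider these functions on the points with distinct scores. Those points form $|S|!$ congruent simplices, which we call chambers.

**Lemma 8.** *If $f\in\mathcal F_p$, then $\mathbb E[f\mid t_S]$ and $f_S$ belong to $\mathcal P_p(S)$.*

*Proof.* It suffices to show that integrating out one score $t_a$ does not increase the total degree. Using $y_{ba}=1-y_{ab}$ and $y_{ab}^2=y_{ab}$, we may assume that the part of a monomial involving $a$ is $t_a^j\prod_{b\in R}y_{ab}$. If $R$ is empty, its integral is constant. Otherwise the integral is
$$\frac{(\min_{b\in R}t_b)^{j+1}}{j+1}=\frac1{j+1}\sum_{b\in R}t_b^{\,j+1}\prod_{c\in R\setminus\{b\}}y_{bc},$$
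which again has total degree $j+|R|$. ∎

**Lemma 9.** *If $|S|\le2p$ and $h\in\mathcal P_p(S)$, then $\|h\|_\infty^2\le2160^p\,p!\,\|h\|_2^2$.*

*Proof.* Let $M=\dim\mathcal P_p(S)$. At most $2p+\binom{2p}2=2p^2+p$ variables are needed. Since $p^p/p!\le(p+1)^p/p!\le e^p$,
$$M\le\binom{2p^2+2p}{p}\le\frac{(2p(p+1))^p}{p!}\le(2e^2)^p\,p!\le15^p\,p! .$$

Let $h_1,\dots,h_M$ be an orthonormal basis of $\mathcal P_p(S)$, and put $\kappa=\sum_ih_i^2$. Then $h^2\le\kappa\,\|h\|_2^2$ pointwise. The function $\kappa$ does not depend on the basis, so it is invariant under permutations of the scores. Its average on each chamber is therefore $M$. On each chamber it is a nonnegative polynomial of degree at most $2p$ in the scores.

Fix a point $t$ in a chamber, let $Z$ be uniform on that chamber, and put
$$\varphi(s)=\mathbb E\,\kappa\bigl(t+s(Z-t)\bigr),\qquad 0\le s\le1 .$$
By convexity of the chamber, $\varphi$ is a polynomial of degree at most $2p$. For $s\in[\frac12,1]$, it is the average of $\kappa$ over a part of the chamber of relative volume $s^{|S|}\ge4^{-p}$. Thus $0\le\varphi(s)\le4^pM$ on this interval. The affine map from $[\frac12,1]$ to $[-1,1]$ sends $0$ to $-3$. By the extremal property of the Chebyshev polynomials,
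$$\kappa(t)=\varphi(0)\le(3+\sqrt8)^{2p}\,4^pM\le144^pM .$$
Combining this with the bound on $M$ proves the lemma. ∎

By the two lemmas, the quoted theorem applies to $f\in\mathcal F_p$ with $k=2p$ and $L=2160^pp!$. This proves Theorem 4 with $C=81^2\cdot2160$. ∎

### A.5 Proof of Theorem 5

Put $\varepsilon=\mathbb E(g-f)^2$ and $K=K_p$. We may assume that $\varepsilon$ is smaller than any given positive function of $p$, since otherwise $g^*=1$ works with a large enough $C_p$. In particular, assume that $18\varepsilon\le1/(16K)$. Then $\|f\|_2\le2$.

**A gap in the influences.** Let $\pi(T)=\mathbb P(\Delta_Tg\ne0)$. We have $\|\Delta_Tg\|_2=2\sqrt{\pi(T)}$ and $\|\Delta_T(g-f)\|_2\le2\sqrt\varepsilon$. Hölder's inequality and Theorem 4, applied to $\Delta_Tf$, give
$$2\sqrt{\pi(T)}\le\|\mathbf 1\{\Delta_Tg\ne0\}\,\Delta_Tf\|_2+2\sqrt\varepsilon\le(K\pi(T))^{1/4}\bigl(2\sqrt{\pi(T)}+2\sqrt\varepsilon\bigr)+2\sqrt\varepsilon .$$
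Consequently,
$$\pi(T)\le\frac1{16K}\quad\Longrightarrow\quad\pi(T)\le9\varepsilon. \tag{8}$$

**Reduction to boundedly many scores.** Let $S=\{a:\pi(\{a\})>9\varepsilon\}$. For $a\in S$, the triangle inequality and (8) give
$$\|\Delta_af\|_2^2\ge\tfrac{16}9\,\pi(\{a\})\ge\frac1{9K}.$$
By (7), $|S|\le144pK$.

Resampling in two stages shows that $\pi(T\cup T')\le\pi(T)+\pi(T')$ for disjoint sets. Start from the empty set and add the objects outside $S$ one at a time. Each addition leaves $\pi$ at most $18\varepsilon$, and hence at most $9\varepsilon$ by (8). Thus $\pi(S^c)\le9\varepsilon$, and
$$\|g-\mathbb E[g\mid t_S]\|_2^2=\tfrac12\|\Delta_{S^c}g\|_2^2\le18\varepsilon .$$
It follows that $h=\mathbb E[f\mid t_S]$ satisfies $\|g-h\|_2\le(\sqrt{18}+1)\sqrt\varepsilon\le6\sqrt\varepsilon$. By Lemma 8, $h\in\mathcal P_p(S)$.

**Rounding.** On one chamber of $[0,1]^S$, consider the ratio
$$\frac{\big\||q|-1\big\|_2}{\min\{\|q-1\|_2,\ \|q+1\|_2\}}$$
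for polynomials $q\ne\pm1$ of degree at most $p$. It is continuous and positive. It equals $1$ near $q=\pm1$, by equivalence of norms, and it tends to $1$ as $\|q\|_2\to\infty$. Since $|S|$ is bounded in terms of $p$, the ratio is at least some $c_p>0$.

Apply this to $h$ on every chamber, and note that $\big||h|-1\big|\le|h-g|$. We obtain a function $g^*$ of the relative order of $S$, with values in $\{-1,1\}$, such that $\|h-g^*\|_2\le6\sqrt\varepsilon/c_p$.

Up to relabeling, there are only finitely many pairs $(S,g^*)$ for a given $p$. In each, $g^*$ either lies in $\mathcal P_p(S)$ or has positive distance from it. For $\varepsilon$ small enough in terms of $p$, we conclude that $g^*\in\mathcal P_p(S)$.

Write $g^*=Q(t,y)$ with $Q$ of total degree at most $p$. Replacing $t$ by $st$, with $0<s\le1$, changes neither $g^*$ nor $y$. Letting $s\to0$ gives $g^*=Q(0,y)\in\mathcal F_p$. Finally,
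$$\mathbb P(g\ne g^*)=\tfrac14\|g-g^*\|_2^2\le9\,(1+c_p^{-1})^2\,\varepsilon .$$
The bound on the number of relevant objects is Theorem 3. ∎
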